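\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp Berry-Esseen bounds and mesh conditions]{Sharp Berry-Esseen bounds and mesh conditions for second moment estimators of Gaussian processes observed at high frequency}
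\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a centered stationary Gaussian process which is $\alpha$-H\"older in mean square and has a square integrable covariance. We compare the estimators $\frac1T\int_0^TZ_t^2dt$ and $\frac1n\sum_{i=1}^nZ_{i\Delta_n}^2$ of its variance, where $\Delta_n\to0$ and $T=n\Delta_n\to\infty$. In the Berry-Esseen bound of Douissi, Es-Sebaiy, Kerchev and Nourdin, sampling costs $(n\Delta_n^{2\alpha+1})^{1/4}$. We reduce this cost to $(n\Delta_n^{4\alpha+1})^{3/2}$, by way of a finer inequality which we show to be optimal. The discrete estimator is asymptotically normal for every such process if and only if $n\Delta_n^{4\alpha+1}$ is bounded. The two estimators are at asymptotically equivalent distances from the normal law for every such process if and only if $n\Delta_n^{3\alpha+1}$ is bounded. We also give the exact order of both distances for an arbitrary spectral measure, and applications to asymptotically stationary processes.
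\end{abstract}

\maketitle

\section{Introduction}

An estimator designed for a continuous record of a stochastic process is in practice computed from samples. One then needs to know how fine the sampling must be for the normal approximation to survive, and how much accuracy is lost. This paper answers both questions for the empirical second moment of a stationary Gaussian process.

Throughout, $Z=\{Z_t,t\ge0\}$ is centered, stationary and Gaussian, with continuous paths. We write $\rho(t)=\E[Z_0Z_{|t|}]=\int_\R e^{itx}\mu(dx)$, where $\mu$ is the spectral measure. The parameter of interest is $f_Z\coloneqq\rho(0)>0$, and there are two observation schemes.
\begin{itemize}
\item A continuous record on $[0,T]$ leads to
\[
\wh f_T(Z)\coloneqq\frac1T\int_0^TZ_t^2\,dt.
\]
\item Samples at the times $t_i=i\Delta_n$ lead to
\[
\wt f_n(Z)\coloneqq\frac1n\sum_{i=1}^nZ_{t_i}^2.
\]
Here $\Delta_n\to0$ and $T_n\coloneqq n\Delta_n\to\infty$. After discarding finitely many $n$, we assume that $\Delta_n\le1\le T_n$.
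\end{itemize}

The letter $d$ stands for any one of the total variation, Kolmogorov and Wasserstein distances $d_{TV}$, $d_K$ and $d_W$. Thus $d(F,G)$ is the supremum of $|\E h(F)-\E h(G)|$ over indicators of Borel sets, indicators of half-lines, or $1$-Lipschitz functions $h$, respectively. With $\NN$ a standard normal random variable, put
\[
\wh d_T(Z)\coloneqq d\Bigg(\frac{\wh f_T(Z)-\E\wh f_T(Z)}{\sqrt{\Var\wh f_T(Z)}},\NN\Bigg),\qquad
\wt d_n(Z)\coloneqq d\Bigg(\frac{\wt f_n(Z)-\E\wt f_n(Z)}{\sqrt{\Var\wt f_n(Z)}},\NN\Bigg).
\]
For $\alpha\in(0,1)$, our regularity condition is that for some $L>0$,
\begin{equation}\label{holder}
\E|Z_t-Z_s|^2\le L|t-s|^{2\alpha},\qquad s,t\ge0.
\end{equation}
The left-hand side is bounded, so only small values of $|t-s|$ matter. For $q\in(0,2]$, let $\GG(\alpha,q)$ be the class of processes $Z$ which satisfy \eqref{holder} and $\int_\R|\rho|^q<\infty$. Note that $\GG(\alpha,q)\subset\GG(\alpha,2)$. We also set
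\[
\sigma_Z^2\coloneqq2\int_\R\rho(t)^2dt,\qquad
\psi_T(Z)\coloneqq\frac1{\sqrt T}\Big(\int_{-T}^T|\rho(t)|^{3/2}dt\Big)^2.
\]

Our starting point is the work of Douissi, Es-Sebaiy, Kerchev and Nourdin \cite[Theorems 1.1 and 1.2]{DEKN}. For $Z\in\GG(\alpha,2)$ and $d\in\{d_{TV},d_W\}$, they obtained $\wh d_T(Z)\le\varphi_T(Z)$ and
\begin{equation}\label{old}
\wt d_n(Z)\le\varphi_{T_n}(Z)+2\Bigg|1-\frac{\Var\wh f_{T_n}(Z)}{\Var\wt f_n(Z)}\Bigg|+C\big(n\Delta_n^{2\alpha+1}\big)^{1/4},
\end{equation}
where $\varphi_T(Z)=C\max\{\psi_T(Z),T^{-1}(\int_{-T}^T|\rho|^{4/3})^3\}$.

We first determine the exact order of both distances. For $T>0$ and $k\in\ZZ$, let
\[
I_k\coloneqq\Big[\frac{(2k-1)\pi}T,\frac{(2k+1)\pi}T\Big),\qquad m_k\coloneqq\mu(I_k).
\]
When $T=T_n$, define also the folded masses $\wt m_k\coloneqq\sum_{l\in\ZZ}m_{k+ln}$, $0\le k<n$. We write $a\asymp b$ when $ca\le b\le Ca$ for positive constants $c,C$.

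\begin{theorem}\label{thm:order}
For every $Z$, $T$ and $n$, with absolute constants,
\[
\wh d_T(Z)\asymp\frac{\sum_{k\in\ZZ}m_k^3}{\big(\sum_{k\in\ZZ}m_k^2\big)^{3/2}},\qquad
\wt d_n(Z)\asymp\frac{\sum_{k=0}^{n-1}\wt m_k^3}{\big(\sum_{k=0}^{n-1}\wt m_k^2\big)^{3/2}}.
\]
\end{theorem}

Our main result is the optimal form of \eqref{old}. Its first part needs no integrability of $\rho$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\eps_n\coloneqq(n\Delta_n^{4\alpha+1})^{3/2}$.
\begin{enumerate}
\item[(i)] If $Z$ satisfies \eqref{holder}, there is $C>0$, depending only on $Z$ and $L$, such that for every $n$,
\begin{equation}\label{new}
\wt d_n(Z)\le C\Big(\wh d_{T_n}(Z)+\wh d_{T_n}(Z)^{\frac{3\alpha}{3\alpha+1}}\,\eps_n^{\frac1{3\alpha+1}}\Big).
\end{equation}
In particular,
\begin{equation}\label{simple}
\wt d_n(Z)\le C\psi_{T_n}(Z)+C\big(n\Delta_n^{4\alpha+1}\big)^{3/2}.
\end{equation}
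\item[(ii)] Let $0<\delta_n\le\eps_n$, with $\delta_n\to0$ and $\sqrt{T_n}\,\delta_n\to\infty$. There exist $Z\in\GG(\alpha,2)$ and $c,C>0$ such that, for infinitely many $n$,
\[
\wh d_{T_n}(Z)+\psi_{T_n}(Z)\le C\delta_n\qquad\text{and}\qquad
\wt d_n(Z)\ge c\min\Big\{1,\ \delta_n^{\frac{3\alpha}{3\alpha+1}}\eps_n^{\frac1{3\alpha+1}}\Big\}.
\]
\end{enumerate}
\end{theorem}

The conditions on $\delta_n$ reflect two facts. For $Z\in\GG(\alpha,2)$, the distance $\wh d_T(Z)$ tends to zero, but not faster than $T^{-1/2}$. Moreover, the second term of \eqref{new} dominates only when $\wh d_{T_n}(Z)\le\eps_n$.

The bound \eqref{old} gives a central limit theorem when $n\Delta_n^{2\alpha+1}\to0$. The next two theorems give the necessary and sufficient conditions on the mesh, first for asymptotic normality and then for sampling to cause no loss in the normal approximation.

\begin{theorem}\label{thm:clt}
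Let $\alpha\in(0,1)$ and $q\in(0,2]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_nT_n^{1-2\alpha(2-q)}\Delta_n^{4\alpha}<\infty$.
\item[(b)] For every $Z\in\GG(\alpha,q)$, $\sqrt{T_n}(\wt f_n(Z)-f_Z)/\sigma_Z$ converges in law to $\NN$.
\item[(c)] For every $Z\in\GG(\alpha,q)$, $\wt d_n(Z)\to0$.
\end{enumerate}
In that case the convergence in \textup{(b)} holds in all three distances. For $q=2$, condition \textup{(a)} reads $\sup_nn\Delta_n^{4\alpha+1}<\infty$.
\end{theorem}

\begin{theorem}\label{thm:equiv}
Let $\alpha\in(0,1)$. If $\sup_nn\Delta_n^{3\alpha+1}<\infty$, then
\[
\lim_{n\to\infty}\frac{\wt d_n(Z)}{\wh d_{T_n}(Z)}=1\qquad\text{for every }Z\in\GG(\alpha,2).
\]
Otherwise, this ratio is unbounded for some $Z\in\GG(\alpha,3/2)$.
\end{theorem}

For example, take $\alpha=1/2$ and $\Delta_n=n^{-\lambda}$ with $0<\lambda<1$. The bound \eqref{old} tends to zero only if $\lambda>1/2$. The central limit theorem holds throughout $\GG(1/2,2)$ exactly when $\lambda\ge1/3$, and the two distances are equivalent throughout this class exactly when $\lambda\ge2/5$. If $\rho\in L^{3/2}(\R)$, no choice of $\lambda$ makes \eqref{old} smaller than order $n^{-1/8}$, whereas \eqref{simple} gives $n^{-3/10}$ for $\lambda=2/5$. These optimality statements concern a whole class. An individual process may behave better, and its behavior is described by Theorem~\ref{thm:order}.

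The results carry over, with no additional term, to Gaussian processes $X=Z+Y$ in which $Y$ vanishes fast enough at infinity. This covers Gaussian Ornstein-Uhlenbeck processes started at zero, and yields total variation bounds for the moment estimator of their drift.

The closest earlier work falls into two groups.
\begin{itemize}
\item \emph{Continuous records and sampling with a fixed step.} The bounds of \cite{DEV,DEKN} rest on the optimal fourth moment theorem of Nourdin and Peccati \cite{NP} and on the cumulant estimates of \cite{BBNP}. Neufcourt and Viens \cite{NV} showed that the third cumulant gives the exact rate for the quadratic variation of a stationary Gaussian sequence, and computed its order. They assume that the covariance has constant sign and is eventually monotone. Theorem~\ref{thm:order} requires neither assumption and is uniform in the step. General criteria for the asymptotic normality of Gaussian quadratic variations are given in \cite{V}.

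\item \emph{Sampling at high frequency.} Particular fractional models are treated in \cite{HNZ,D}, among others. The best general improvement of \eqref{old} that we know is due to Es-Sebaiy and Chen \cite[Theorem 3.6]{EC}. They assume that $\rho$ is continuously differentiable on $[0,\infty)$, with $|\rho(t)|+|\rho'(t)|=O(t^{-\gamma})$ for some $\gamma>1/2$. For $X_t=Z_t-e^{-\theta t}Z_0$, normalized by the limiting variance, they obtain the rate $\Delta_n+T_n^{-1/2}+T_n^{1-2\gamma}$ in $d_K$ and $d_W$, with an extra term $T_n^{-1/4}$ in $d_{TV}$. No mesh condition is needed there, and Theorem~\ref{thm:clt} shows that this feature cannot extend to the class considered in \cite{DEKN}. In Theorem~\ref{thm:decay} we recover their bounds, remove the term $T_n^{-1/4}$, and treat covariances which are not differentiable.
\end{itemize}

The proof of \eqref{old} compares the two estimators in $L^2(\Omega)$. We compare the spectra of their covariance operators instead. Theorem~\ref{thm:order} combines a one-term Edgeworth expansion with an estimate of a type well known for positive Toeplitz operators \cite{L,R,B}. It reduces the problem to aliasing, that is, to the spectral mass which sampling folds into a single interval $I_k$. The main contribution of the paper is the sharp control of this effect in Theorems~\ref{thm:main}--\ref{thm:equiv}.

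Section~\ref{sec:chaos} collects the tools from the second Wiener chaos. The four theorems above are proved in Section~\ref{sec:stat}. Sections~\ref{sec:nonstat} and~\ref{sec:OU} deal with non-stationary processes and with drift estimation. The longer auxiliary proofs, including the construction of the extremal processes, are in Section~\ref{sec:tech}.

\section{Elements of analysis on the second Wiener chaos}\label{sec:chaos}

For a positive trace class operator $R$ with eigenvalues $\lambda_j$, let $\|R\|_p=(\sum_j\lambda_j^p)^{1/p}$, $p\ge1$, be its Schatten norms, and let $\|R\|_\infty=\max_j\lambda_j$. We use the following standard facts; see \cite{S} for the first group.

\begin{itemize}
\item \emph{Schatten norms.} They satisfy the triangle inequality, decrease in $p$, and are monotone: $0\le R\le R'$ implies $\|R\|_p\le\|R'\|_p$. One has $\|AA^*\|_p=\|A^*A\|_p$, and $\sum_k\langle Re_k,e_k\rangle^p\le\|R\|_p^p$ for every orthonormal family $(e_k)$.

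\item \emph{Karhunen-Lo\`eve expansion.} Let $X$ be a continuous centered Gaussian process and $\nu$ a finite measure on $[0,T]$. Let $R$ be the operator on $L^2(\nu)$ with kernel $\E[X_sX_t]$. Then $\int X_t^2\nu(dt)$ has the law of $\sum_j\lambda_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables. Its mean is $\|R\|_1$ and its variance is $2\|R\|_2^2$.

\item \emph{Change of normalization.} If $\E F^2=1$, $a>0$ and $b\in\R$, then
\begin{equation}\label{affine}
d(aF+b,\NN)\le d(F,\NN)+C(|a-1|+|b|).
\end{equation}
For $d_W$ this follows from $\E|F|\le1$. For $d_{TV}$ and $d_K$ it follows from affine invariance and the bound $d_{TV}(a\NN+b,\NN)\le C(|a-1|+|b|)$.
\end{itemize}

The next lemma is a version of the optimal fourth moment theorem \cite{NP} and of the third moment theorem \cite{NV} for nonnegative coefficients. Edgeworth expansions on a general Wiener chaos can be found in \cite{MPS,ENP}. Because we need absolute constants in all three distances, a direct proof is included in Section~\ref{sec:tech}.

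\begin{lemma}\label{lem:third}
Let $F=\sum_j\lambda_j(\xi_j^2-1)$ with $\lambda_j\ge0$ and $2\sum_j\lambda_j^2=1$, and let $\beta=\sum_j\lambda_j^3$. There are absolute constants $c,C>0$, and $c_d>0$ depending only on the choice of distance, such that
\[
c\beta\le d(F,\NN)\le C\beta,\qquad|d(F,\NN)-c_d\beta|\le C\beta^{4/3}.
\]
A sequence of such variables converges in law to $\NN$ if and only if $\beta\to0$.
\end{lemma}

We write $\wh R_T$ for the operator with kernel $\rho(t-s)$ when $\nu$ is Lebesgue measure on $[0,T]$. We write $\wt R_n$ when $\nu=\Delta_n\sum_{i=1}^n\delta_{t_i}$; this is the matrix $(\Delta_n\rho(t_i-t_j))_{i,j\le n}$. Lemma~\ref{lem:third} applies to the standardized estimators with $\beta=2^{-3/2}\|R\|_3^3/\|R\|_2^3$. Hence, with absolute constants,
\begin{equation}\label{ratio}
\wh d_T(Z)\asymp\frac{\|\wh R_T\|_3^3}{\|\wh R_T\|_2^3},\qquad
\wt d_n(Z)\asymp\frac{\|\wt R_n\|_3^3}{\|\wt R_n\|_2^3}.
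\end{equation}
Computing the Hilbert-Schmidt norms from the kernels gives
\begin{equation}\label{HS}
\frac{\|\wh R_T\|_2^2}T=\int_{-T}^T\Big(1-\frac{|t|}T\Big)\rho(t)^2dt,\qquad
\frac{\|\wt R_n\|_2^2}{T_n}=\Delta_n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\rho(k\Delta_n)^2.
\end{equation}
We put $\sigma_n^2\coloneqq T_n\Var\wt f_n(Z)=2\|\wt R_n\|_2^2/T_n$. Finally, $\|R\|_3^3$ is the integral of $\rho(r-s)\rho(s-t)\rho(t-r)$ against $\nu^{\otimes3}$. As in \cite{BBNP,DEKN}, Young's convolution inequality gives
\begin{equation}\label{young}
\|\wh R_T\|_3^3\le T\Big(\int_{-T}^T|\rho|^{3/2}\Big)^2,\qquad
\|\wt R_n\|_3^3\le T_n\Big(\Delta_n\sum_{|k|<n}|\rho(k\Delta_n)|^{3/2}\Big)^2.
\end{equation}

From now on, $c$ and $C$ are positive constants which may depend on the process, but never on $n$ or $T$. In proofs we often write $\Delta$ and $T$ for $\Delta_n$ and $T_n$.

\section{Variance estimation for stationary Gaussian processes}\label{sec:stat}

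The operators $\wh R_T$ and $\wt R_n$ are defined for every finite symmetric measure $\mu$, and are additive in $\mu$. Condition \eqref{holder} reads $2\int(1-\cos hx)\mu(dx)\le L|h|^{2\alpha}$, so it passes to every symmetric measure smaller than $\mu$. Lemmas~\ref{lem:cells}, \ref{lem:fold} and~\ref{lem:trace} hold in this generality.

\subsection{Proof of Theorem~\ref{thm:order}}
The theorem follows from \eqref{ratio} and the cases $p=2,3$ of the next lemma. For $\wh R_T$, the lemma is a form of the Schatten class criterion for positive Toeplitz operators on the Paley-Wiener space; see \cite{R,B}, and \cite{L} for other function spaces. The proof below covers both operators. Its upper bound uses Gallagher's argument for the large sieve \cite{G}.

\begin{lemma}\label{lem:cells}
For $1\le p<\infty$,
\[
\frac4{\pi^2}\,T\|m\|_{\ell^p}\le\|\wh R_T\|_p\le(1+2\pi)T\|m\|_{\ell^p}.
\]
The same inequalities hold with $\wt R_n,T_n,\wt m$ in place of $\wh R_T,T,m$.
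\end{lemma}

\begin{proof}
In the continuous case let $K=\ZZ$ and $A_k=I_k$. In the discrete case let $K=\{0,\dots,n-1\}$ and $A_k=I_k+(2\pi/\Delta)\ZZ$. The sets $A_k$, $k\in K$, partition $\R$, and $\mu(A_k)$ equals $m_k$ or $\wt m_k$, respectively. For complex $u\in L^2(\nu)$, put $U(x)=\int u(t)e^{-ix(t-T/2)}\nu(dt)$. Then
\[
\langle Ru,u\rangle=\int_\R|U(x)|^2\mu(dx),
\]
and $|U|$ is $2\pi/\Delta$-periodic in the discrete case.

The functions $e_k(t)=T^{-1/2}e^{2\pi ikt/T}$, $k\in K$, are orthonormal. If $u=e_k$ and $x=2\pi k/T+y$ with $|y|\le\pi/T$, then $\sqrt T\,|U(x)|$ equals
\[
\Big|\frac{2\sin(Ty/2)}y\Big|\qquad\text{or}\qquad\Big|\frac{\Delta\sin(Ty/2)}{\sin(\Delta y/2)}\Big|.
\]
Both are at least $2T/\pi$. Thus $\langle Re_k,e_k\rangle\ge4\pi^{-2}T\mu(A_k)$, which proves the lower bound.

Now let $\|u\|_{L^2(\nu)}=1$. By Parseval's identity, the integral of $|U|^2$ over $\bigcup_{k\in K}I_k$ is $2\pi$, and that of $|U'|^2$ is at most $2\pi(T/2)^2$. Therefore
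\[
\sum_{k\in K}\sup_{A_k}|U|^2\le\sum_{k\in K}\Big(\frac T{2\pi}\int_{I_k}|U|^2+2\int_{I_k}|UU'|\Big)\le(1+2\pi)T.
\]
Let $(u_j)$ be an orthonormal basis of eigenvectors of $R$, with transforms $U_j$. Let $b_{jk}$ be the $\mu$-average of $|U_j|^2$ on $A_k$, with $b_{jk}=0$ if $\mu(A_k)=0$. Then
\[
\lambda_j=\sum_kb_{jk}\mu(A_k),\qquad\sum_kb_{jk}\le(1+2\pi)T,\qquad\sum_jb_{jk}\le T,
\]
where the last bound holds because $\sum_j|U_j(x)|^2=T$ for every $x$. H\"older's inequality gives $\sum_j\lambda_j^p\le((1+2\pi)T)^{p-1}T\sum_k\mu(A_k)^p$.
\end{proof}

We record some lower bounds for later use. The masses are nonnegative, so $\|\wt m\|_{\ell^2}\ge\|m\|_{\ell^2}$, and hence
\begin{equation}\label{varlower}
\|\wt R_n\|_2\ge c\|\wh R_{T_n}\|_2.
\end{equation}
By \eqref{HS}, $\|\wh R_T\|_2^2/T$ is positive and nondecreasing in $T$. Moreover $\|R\|_2^4\le\|R\|_1\|R\|_3^3$ and $\|R\|_1=T\rho(0)$. Thus, for $T\ge1$, both operators satisfy
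\begin{equation}\label{lower}
\|R\|_2\ge cT^{1/2},\qquad\|R\|_3\ge cT^{1/3}.
\end{equation}

\subsection{Continuous-time observations}
If $\rho\in L^2(\R)$, then $\mu$ has a density $s$. Let $s_T=\frac T{2\pi}\sum_km_k\mathbf 1_{I_k}$ be the function obtained by averaging $s$ over each $I_k$. Lemma~\ref{lem:cells} gives, with absolute constants,
\begin{equation}\label{density}
\|\wh R_T\|_3\asymp T^{1/3}\|s_T\|_{L^3}.
\end{equation}

\begin{corollary}\label{cor:cont}
For $T\ge1$ one has $\wh d_T(Z)\le C\psi_T(Z)$. If $\rho\in L^2(\R)$, then $\psi_T(Z)\to0$ and
\[
\wh d_T(Z)\asymp T^{-1/2}\|s_T\|_{L^3}^3\ge cT^{-1/2}.
\]
The norm $\|s_T\|_{L^3}$ is at most $\|s\|_{L^3}$, and it tends to infinity if $s\notin L^3(\R)$. In particular, the rate is $T^{-1/2}$ if and only if $s\in L^3(\R)$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{ratio}, \eqref{young} and \eqref{lower}. Let $\rho\in L^2(\R)$. For every $A>0$, H\"older's inequality gives
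\[
\int_{-T}^T|\rho|^{3/2}\le2A\rho(0)^{3/2}+(2T)^{1/4}\Big(\int_{|t|>A}\rho^2\Big)^{3/4},
\]
so $\psi_T(Z)\to0$. Since $\|\wh R_T\|_2^2\asymp T$, the displayed estimate in the statement follows from \eqref{ratio}, \eqref{lower} and \eqref{density}. Jensen's inequality gives $\|s_T\|_{L^3}\le\|s\|_{L^3}$. Finally, $s_T\to s$ almost everywhere by Lebesgue's differentiation theorem, and Fatou's lemma applies.
\end{proof}

\subsection{Discrete-time observations}
We compare $\wt R_n$ with $\wh R_{T_n}$ in two ways. The first controls the folding of the spectrum.

\begin{lemma}\label{lem:fold}
Assume \eqref{holder}. There is an absolute constant $C$ such that, for every integer $J\ge1$,
\[
\|\wt R_n\|_3\le C\Big(J^{2/3}\|\wh R_{T_n}\|_3+LT_n(\Delta_n/J)^{2\alpha}\Big).
\]
\end{lemma}

\begin{proof}
For $h>0$,
\[
\frac12\,\mu\{|x|\ge2/h\}\le\int_\R\Big(1-\frac{\sin hx}{hx}\Big)\mu(dx)=\frac1h\int_0^h(\rho(0)-\rho(t))\,dt\le\frac L2h^{2\alpha}.
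\]
If $|k|>Jn$, then $I_k\subset\{|x|\ge2J/\Delta\}$. So $\sum_{|k|>Jn}m_k\le L(\Delta/J)^{2\alpha}$. Each residue class modulo $n$ contains at most $3J$ indices with $|k|\le Jn$. We apply H\"older's inequality to these indices, and bound the contribution of the others by its $\ell^1$ norm. This gives
\[
\|\wt m\|_{\ell^3}\le(3J)^{2/3}\|m\|_{\ell^3}+L(\Delta/J)^{2\alpha},
\]
and Lemma~\ref{lem:cells} concludes the proof.
\end{proof}

The second comparison loses no multiplicative constant. Write $\sinc y=(\sin y)/y$.

\begin{lemma}\label{lem:trace}
Let $\eta_n\coloneqq\int_\R(1-\sinc^2(\Delta_nx/2))\mu(dx)$. For every $p\ge1$,
\[
\big|\,\|\wt R_n\|_p-\|\wh R_{T_n}\|_p\big|\le T_n\eta_n.
\]
Moreover $\eta_n\le\Delta_n^2\int x^2\mu(dx)$, and $\eta_n\le L\Delta_n^{2\alpha}$ under \eqref{holder}.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $L^2[0,T]$ onto the span of the orthonormal functions $\Delta^{-1/2}\mathbf 1_{(t_{j-1},t_j]}$, $1\le j\le n$. In this basis, $P\wh R_TP$ has the matrix
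\[
Q_{jk}=\Delta\int_\R e^{i(t_j-t_k)x}\sinc^2(\Delta x/2)\,\mu(dx).
\]
Since $\sinc^2\le1$, the matrix $\wt R_n-Q$ is positive semidefinite, and its trace is $T\eta_n$. Hence
\[
\|Q\|_p\le\|\wt R_n\|_p\le\|Q\|_p+T\eta_n.
\]
On the other hand,
\[
\wh R_T=\wh R_T^{1/2}P\wh R_T^{1/2}+\wh R_T^{1/2}(I-P)\wh R_T^{1/2}.
\]
The first summand has the same nonzero eigenvalues as $Q$. The second is positive, with trace $T\rho(0)-\tr Q=T\eta_n$. So $\|\wh R_T\|_p$ also lies between $\|Q\|_p$ and $\|Q\|_p+T\eta_n$, which proves the first claim. The bounds on $\eta_n$ follow from $1-\sinc^2y\le y^2$ and from the identity $\eta_n=\Delta^{-2}\int_0^\Delta\int_0^\Delta(\rho(0)-\rho(t-u))\,dt\,du$.
\end{proof}

All our counterexamples come from the following proposition, proved in Section~\ref{sec:tech}. The covariance constructed there has peaks of height about $a_n$ and width $h_n$ at the multiples of $\Delta_n$. Narrow peaks contribute little to integrals of $\rho$, but the samples see their full height.

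\begin{proposition}\label{prop:comb}
Let $\alpha\in(0,1)$ and $q\in(0,2]$. For $n$ in an infinite set $S$, let $0<h_n\le\Delta_n$ and $0<a_n\le h_n^{2\alpha}$. Assume that $na_n^qh_n\to0$ along $S$. Then there exist $Z\in\GG(\alpha,q)$ and an infinite set $S'\subset S$ such that
\begin{equation}\label{comb1}
\wt d_n(Z)\ge c\min\big\{1,(a_n\sqrt{T_n})^3\big\},\qquad n\in S'.
\end{equation}
If in addition $b_n\coloneqq na_n^{3/2}h_n\to\infty$ along $S$, then $Z$ and $S'$ can be chosen so that also
\begin{equation}\label{comb2}
\psi_{T_n}(Z)\le Cb_n^2\,T_n^{-1/2},\qquad n\in S'.
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
Note that $\eps_n^{1/3}=\sqrt T\Delta^{2\alpha}$.

(i) Divide the inequality of Lemma~\ref{lem:fold} by $\|\wt R_n\|_2$ and take cubes. By \eqref{ratio}, \eqref{varlower} and \eqref{lower}, for every integer $J\ge1$,
\[
\wt d_n(Z)\le C\big(J^2\,\wh d_T(Z)+J^{-6\alpha}\eps_n\big).
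\]
Put $x=\eps_n/\wh d_T(Z)$ and choose $J=\lceil x^{1/(6\alpha+2)}\rceil$. Then $J^2\le2+2x^{1/(3\alpha+1)}$ and $J^{-6\alpha}x\le x^{1/(3\alpha+1)}$, which gives \eqref{new}. The second term of \eqref{new} is at most $\wh d_T(Z)+\eps_n$. Hence \eqref{simple} follows from Corollary~\ref{cor:cont}.

(ii) Let $D_n$ denote the minimum in the statement. For large $n$ we have $\delta_n\le D_n\le1$. Set
\[
a_n=D_n^{1/3}T^{-1/2},\qquad h_n=\Delta(\delta_n/D_n)^{1/2}\le\Delta.
\]
The condition $a_n\le h_n^{2\alpha}$ is equivalent to $D_n^{3\alpha+1}\le\delta_n^{3\alpha}\eps_n$, which holds by the definition of $D_n$. Furthermore,
\[
na_n^2h_n=D_n^{1/6}\delta_n^{1/2}\to0,\qquad b_n=na_n^{3/2}h_n=(\sqrt T\delta_n)^{1/2}\to\infty.
\]
Proposition~\ref{prop:comb} with $q=2$ gives $\wt d_n(Z)\ge cD_n$ and $\psi_T(Z)\le C\delta_n$ for $n\in S'$. The bound on $\wh d_T(Z)$ follows from Corollary~\ref{cor:cont}. \qed

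\begin{remark}
The exponent $3/2$ in \eqref{simple} cannot be increased. Take $\Delta_n=n^{-\lambda}$ with $\frac1{4\alpha+1}<\lambda<\frac1{3\alpha+1}$. Then $\eps_n$ is a negative power of $n$, and $\sqrt{T_n}\eps_n=(n\Delta_n^{3\alpha+1})^2$ is a positive power of $n$. Part (ii) with $\delta_n=\eps_n/\log n$ gives a process for which $\wt d_n(Z)/(\psi_{T_n}(Z)+\eps_n^{1+\tau})$ is unbounded for every $\tau>0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:clt}}
Let $M_n=T^{1-2\alpha(2-q)}\Delta^{4\alpha}$.

\emph{(a) implies (b), in all three distances.} Let $Z\in\GG(\alpha,q)$. Write $D_h\rho(t)=\rho(t+h)+\rho(t-h)-2\rho(t)$. Then
\begin{equation}\label{second}
|D_h\rho(t)|=\Big|2\int_\R e^{itx}(\cos hx-1)\mu(dx)\Big|\le2(\rho(0)-\rho(h))\le L|h|^{2\alpha}.
\end{equation}
So if $L|h|^{2\alpha}\le|\rho(t)|$, at least one of the numbers $|\rho(t\pm h)|$ is at least $|\rho(t)|/2$. Integrating in $h$, we obtain for every $p>0$
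\begin{equation}\label{local}
|\rho(t)|^p\min\Big\{\frac\Delta2,\Big(\frac{|\rho(t)|}L\Big)^{\frac1{2\alpha}}\Big\}\le2^p\int_{t-\Delta/2}^{t+\Delta/2}|\rho|^p.
\end{equation}

Fix $A>0$ and let $K=\{k\in\ZZ:|k|<n,\ |k|\Delta\ge A+1\}$. Let $K_1$ consist of those $k\in K$ for which the minimum in \eqref{local} at $t=k\Delta$ equals $\Delta/2$, and let $K_2=K\setminus K_1$. Put $r=q+\frac1{2\alpha}$. Using \eqref{local} with $p=2$ on $K_1$ and with $p=q$ on $K_2$, we get
\[
\Delta\sum_{k\in K_1}\rho(k\Delta)^2\le8\int_{|t|>A}\rho^2,\qquad
\sum_{k\in K_2}|\rho(k\Delta)|^r\le C\int_{|t|>A}|\rho|^q.
\]
By H\"older's inequality if $r>2$, and by $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^r}$ if $r\le2$,
\[
\Delta\sum_{k\in K_2}\rho(k\Delta)^2\le C\Delta\,n^{(1-2/r)_+}\Big(\int_{|t|>A}|\rho|^q\Big)^{2/r}.
\]
The factor $\Delta n^{(1-2/r)_+}$ is bounded: it equals $\Delta$ if $r\le2$, and $M_n^{1/(2\alpha r)}$ if $r>2$. We conclude that
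\begin{equation}\label{tails}
\tau(A)\coloneqq\sup_n\Delta_n\sum_{k\in K}\rho(k\Delta_n)^2\longrightarrow0\qquad\text{as }A\to\infty.
\end{equation}

In the second formula of \eqref{HS}, the terms with $|k|\Delta<A+1$ form a Riemann sum which converges to $\int_{|t|<A+1}\rho^2$. Together with \eqref{tails}, this gives $\sigma_n\to\sigma_Z$. Next, bounding the norm of a symmetric matrix by its largest absolute row sum,
\[
\|\wt R_n\|_\infty\le\Delta\sum_{|k|<n}|\rho(k\Delta)|\le(2A+3)\rho(0)+\sqrt{2T\tau(A)}.
\]
Hence $\|\wt R_n\|_\infty=o(\sqrt T)$. Since $\|\wt R_n\|_3^3\le\|\wt R_n\|_\infty\|\wt R_n\|_2^2$, relations \eqref{ratio} and \eqref{lower} show that $\wt d_n(Z)\to0$. Now (b) follows from \eqref{affine}.

\emph{(b) implies (c).} Let $F_n$ be the standardized estimator and $c_n=\sigma_n/\sigma_Z$, so that $c_nF_n\to\NN$ in law. In the notation of Lemma~\ref{lem:third}, $\E F_n^4=3+48\sum_j\lambda_j^4\le15$. Thus every subsequence has a further subsequence along which $F_n\to F$ in law, with $\E F^2=1$, and $c_n\to c_\infty\in[0,\infty]$. Tightness of $c_nF_n$ excludes $c_\infty=\infty$. Hence $c_\infty F$ is standard normal, and $c_\infty=1$. Therefore $F_n\to\NN$ in law, and Lemma~\ref{lem:third} gives $\wt d_n(Z)\to0$.

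\emph{(c) implies (a).} Suppose that $1\le M_n\to\infty$ along an infinite set $S$. Take $a_n=T^{-1/2}$ and $h_n=T^{-1/(4\alpha)}$, so that $a_n=h_n^{2\alpha}$. We have $h_n\le\Delta$ because $T\Delta^{4\alpha}\ge M_n\ge1$. Also $na_n^qh_n=M_n^{-1/(4\alpha)}\to0$. Proposition~\ref{prop:comb} gives $Z\in\GG(\alpha,q)$ with $\wt d_n(Z)\ge c$ for infinitely many $n$, so (c) fails. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}
Let now $M_n=n\Delta^{3\alpha+1}=T\Delta^{3\alpha}$.

Assume first that $M_n$ is bounded, and let $Z\in\GG(\alpha,2)$. Then
\begin{equation}\label{onethird}
T\Delta^{2\alpha}=M_n^{2/3}T^{1/3}\le CT^{1/3}.
\end{equation}
We know that $\wh d_T(Z)\to0$. In view of the expansion in Lemma~\ref{lem:third}, it is enough to prove that $\|\wt R_n\|_p/\|\wh R_T\|_p\to1$ for $p=2,3$. By Lemma~\ref{lem:trace} and \eqref{onethird}, the two norms differ by $O(T^{1/3})$. This settles the case $p=2$, by \eqref{lower}. It also settles $p=3$ when $s\notin L^3(\R)$, because then $T^{-1/3}\|\wh R_T\|_3\to\infty$ by \eqref{density} and Corollary~\ref{cor:cont}.

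Suppose that $s\in L^3(\R)$. Split $\mu=\mu'+\mu''$ into its restrictions to $[-A,A]$ and to the complement, and mark the corresponding operators in the same way. Since $\alpha<1$, Lemma~\ref{lem:trace} and \eqref{onethird} give
\[
\big|\,\|\wt R_n'\|_3-\|\wh R_T'\|_3\big|\le T\Delta^2A^2\rho(0)=o(T^{1/3}).
\]
Let $\zeta(A)=\|s\mathbf 1_{\{|x|>A\}}\|_{L^3}$. By \eqref{density}, Jensen's inequality, Lemma~\ref{lem:fold} and \eqref{onethird},
\[
\|\wh R_T''\|_3\le CT^{1/3}\zeta(A),\qquad\|\wt R_n''\|_3\le CT^{1/3}\big(J^{2/3}\zeta(A)+J^{-2\alpha}\big),
\]
with $C$ independent of $A$ and $J$. The triangle inequality now yields
\[
\limsup_{n\to\infty}T^{-1/3}\big|\,\|\wt R_n\|_3-\|\wh R_T\|_3\big|\le C\big(J^{2/3}\zeta(A)+J^{-2\alpha}\big).
\]
Letting $A\to\infty$ and then $J\to\infty$ shows that the left-hand side is zero. By \eqref{lower}, the ratio of the norms tends to $1$.

Assume next that $1\le M_n\to\infty$ along an infinite set $S$. Fix $\vartheta\in(\frac1{3\alpha+1},\frac1{3\alpha})$, and take $h_n=\Delta M_n^{-\vartheta}$ and $a_n=h_n^{2\alpha}$. Along $S$,
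\[
na_n^{3/2}h_n=M_n^{1-(3\alpha+1)\vartheta}\to0,\qquad\sqrt T(a_n\sqrt T)^3=M_n^{2-6\alpha\vartheta}\to\infty.
\]
Proposition~\ref{prop:comb} with $q=3/2$ gives $Z\in\GG(\alpha,3/2)$ such that $\sqrt T\,\wt d_n(Z)\to\infty$ along $S'$. On the other hand, $\sqrt T\,\wh d_T(Z)$ is bounded by Corollary~\ref{cor:cont}. \qed

\section{Variance estimation for non-stationary Gaussian processes}\label{sec:nonstat}

In this section $X=Z+Y$, where the pair $(Z,Y)$ is centered, continuous and jointly Gaussian, and
\begin{equation}\label{Y}
\|Y_t\|_{L^2(\Omega)}\le C(1+t)^{-\kappa}\qquad\text{for some }\kappa>1.
\end{equation}
The quantities $\wh f_T(X)$, $\wt f_n(X)$, $\wh d_T(X)$ and $\wt d_n(X)$ are defined by the formulas of the introduction. The symbols $\rho$ and $\sigma_n$ still refer to $Z$.

\begin{theorem}\label{thm:nonstat}
For large $n$, $\wt d_n(X)\asymp\wt d_n(Z)$. If $\wt d_n(Z)\to0$, then $\wt d_n(X)/\wt d_n(Z)\to1$. The same statements hold for $\wh d_T$. If $\rho\in L^2(\R)$, then for large $n$,
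\begin{equation}\label{limitvar}
d\Big(\frac{\sqrt{T_n}}{\sigma_Z}(\wt f_n(X)-f_Z),\NN\Big)\le C\Big(\wt d_n(Z)+|\sigma_n-\sigma_Z|+T_n^{-1/2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu$ be either of the two observation measures, and let $R^X$ and $R^Z$ be the covariance operators on $L^2(\nu)$. Let $\mathcal H\subset L^2(\Omega)$ be the closed linear span of $Z$ and $Y$. Define $A:\mathcal H\to L^2(\nu)$ by $A\xi(t)=\E[\xi X_t]$. Then $AA^*=R^X$ and $A^*A=\int X_t\otimes X_t\,\nu(dt)$, and similarly for $Z$. The rank one operator $\xi\otimes\xi'$ has trace norm $\|\xi\|\|\xi'\|$. So for $p\ge1$, by \eqref{Y},
\[
\big|\,\|R^X\|_p-\|R^Z\|_p\big|\le\int\big(2\|Z_t\|_{L^2}\|Y_t\|_{L^2}+\|Y_t\|_{L^2}^2\big)\nu(dt)\le C.
\]
By \eqref{lower}, $\|R^X\|_p/\|R^Z\|_p\to1$ for $p=2,3$. Lemma~\ref{lem:third} now gives the assertions on $\wt d_n$ and $\wh d_T$. The cases $p=1,2$ show that $\sqrt T(\wt f_n(X)-f_Z)$ has mean $O(T^{-1/2})$ and standard deviation $\sigma_n+O(T^{-1/2})$. Thus \eqref{limitvar} follows from \eqref{affine}.
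\end{proof}

When $\rho$ decays polynomially, every term in \eqref{limitvar} can be made explicit.

\begin{theorem}\label{thm:decay}
Assume \eqref{holder}, and that $|\rho(t)|\le C(1+|t|)^{-\gamma}$ for some $\gamma>1/2$. Then for large $n$,
\begin{equation}\label{decay}
d\Big(\frac{\sqrt{T_n}}{\sigma_Z}(\wt f_n(X)-f_Z),\NN\Big)\le C\big(T_n^{-1/2}+T_n^{1-2\gamma}+e_n\big),
\end{equation}
where
\[
e_n=\begin{cases}
\Delta_n^{2\alpha}&\text{if }\gamma>1,\\
\Delta_n^{2\alpha}(1+|\log\Delta_n|)&\text{if }\gamma=1,\\
\Delta_n^{2\alpha(2-1/\gamma)}&\text{if }\frac12<\gamma<1.
\end{cases}
\]
One can take $e_n=\Delta_n^{2\alpha}$ for every $\gamma>1/2$ if, in addition,
\begin{equation}\label{extra}
|D_h\rho(t)|\le C|h|^{2\alpha}(1+|t|)^{-\gamma},\qquad t\in\R,\ |h|\le1.
\end{equation}
\end{theorem}

The assumptions of \cite[Theorem 3.6]{EC} imply \eqref{holder} and \eqref{extra} with $\alpha=1/2$. In that setting \eqref{decay} is the rate found there for $d_K$ and $d_W$, now valid for $d_{TV}$ as well. As in \cite{EC}, we estimate the discrete cumulant and variance directly. The following lemma, proved in Section~\ref{sec:tech}, replaces the use of $\rho'$.

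\begin{lemma}\label{lem:riemann}
Under the assumptions of Theorem~\ref{thm:decay},
\[
\Big|\Delta_n\sum_{k\in\ZZ}\rho(k\Delta_n)^2-\int_\R\rho^2\Big|\le Ce_n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
By \eqref{ratio}, \eqref{young} and \eqref{lower},
\[
\wt d_n(Z)\le CT^{-1/2}\Big(\int_0^T(1+t)^{-3\gamma/2}dt\Big)^2\le C(T^{-1/2}+T^{1-2\gamma}).
\]
By \eqref{HS} and Lemma~\ref{lem:riemann},
\[
|\sigma_n^2-\sigma_Z^2|\le Ce_n+C\int_0^\infty\min\Big\{1,\frac{1+t}T\Big\}(1+t)^{-2\gamma}dt\le C(e_n+T^{-1/2}+T^{1-2\gamma}).
\]
Insert both bounds in \eqref{limitvar}.
\end{proof}

\section{Application to Gaussian Ornstein-Uhlenbeck processes}\label{sec:OU}

Let $\theta>0$, and let $G$ be a centered Gaussian process for which $Z_t=\int_{-\infty}^te^{-\theta(t-u)}dG_u$ is well defined, continuous and stationary. The solution of
\[
dX_t=-\theta X_t\,dt+dG_t,\qquad X_0=0,
\]
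is $X_t=Z_t-e^{-\theta t}Z_0$, so \eqref{Y} holds. As in \cite[Section 5]{DEKN}, suppose that $\theta=g(f_Z)$ for a known function $g$, and put $\wt\theta_n\coloneqq g(\wt f_n(X))$. We assume only that $g:\R\to\R$ is Borel, that it is $C^2$ near $f_Z$, and that $g'(f_Z)\ne0$.

\begin{corollary}
If $Z\in\GG(\alpha,q)$ and condition \textup{(a)} of Theorem~\ref{thm:clt} holds, then
\[
d_{TV}\Big(\frac{\sqrt{T_n}(\wt\theta_n-\theta)}{\sigma_Zg'(f_Z)},\NN\Big)\longrightarrow0.
\]
For any mesh and large $n$, this distance obeys the bound in \eqref{limitvar} if $\rho\in L^2(\R)$, and the bound in \eqref{decay} under the assumptions of Theorem~\ref{thm:decay}.
\end{corollary}

\begin{proof}
The normalized error equals $\Gamma(W)$, where
\[
W=\frac{\sqrt T(\wt f_n(X)-f_Z)}{\sigma_Z},\qquad
\Gamma(x)=\frac{\sqrt T\,\big(g(f_Z+\sigma_Zx/\sqrt T)-g(f_Z)\big)}{\sigma_Zg'(f_Z)}.
\]
On $I=[-T^{1/8},T^{1/8}]$ and for large $T$, Taylor's formula gives $|\Gamma(x)-x|\le Cx^2/\sqrt T$ and $|\Gamma'(x)-1|\le C|x|/\sqrt T$. So $\Gamma$ is increasing on $I$. Moreover, if $\phi$ is the density of $\NN$,
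\[
|\phi(\Gamma(x))\Gamma'(x)-\phi(x)|\le CT^{-1/2}(1+|x|^3)\phi(x),\qquad x\in I.
\]
Therefore, for every Borel set $B$,
\[
\PP(\Gamma(\NN)\in B)\le\int_I\mathbf 1_B(\Gamma(x))\phi(\Gamma(x))\Gamma'(x)\,dx+CT^{-1/2}\le\PP(\NN\in B)+CT^{-1/2}.
\]
Applying this also to the complement of $B$ gives $d_{TV}(\Gamma(\NN),\NN)\le CT^{-1/2}$. Measurable maps do not increase total variation, so $d_{TV}(\Gamma(W),\NN)\le d_{TV}(W,\NN)+CT^{-1/2}$. This proves the two bounds. The convergence follows from \eqref{limitvar}, since the proof of Theorem~\ref{thm:clt} shows that $\wt d_n(Z)\to0$ and $\sigma_n\to\sigma_Z$ under (a).
\end{proof}

\section{Technical results}\label{sec:tech}

\subsection{Proofs of two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:third}]
Write
\[
\E e^{itF}=\prod_je^{-i\lambda_jt}(1-2i\lambda_jt)^{-1/2}=e^{-t^2/2+\ell(t)},\qquad\ell(0)=0.
\]
Logarithmic differentiation and the normalization $2\sum_j\lambda_j^2=1$ give
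\begin{equation}\label{ell}
\ell'(t)=-4it^2\sum_j\frac{\lambda_j^3}{1-2i\lambda_jt}.
\end{equation}
Put $\ell_0(t)=-\frac43i\beta t^3$. Since $\max_j\lambda_j\le\beta^{1/3}$, we have
\begin{equation}\label{ellbounds}
|\ell'(t)|\le4\beta t^2,\qquad|\ell'(t)-\ell_0'(t)|\le8\beta^{4/3}|t|^3.
\end{equation}
Note also that $\beta\le2^{-3/2}$.

\emph{The expansion.} As $d(F,\NN)\le2$, we may assume that $\beta^{1/3}\le1/8$. Then $64\lambda_j^2\le1$, and concavity gives $\log(1+4\lambda_j^2t^2)\ge64\lambda_j^2\log(1+t^2/16)$. Hence
\[
|\E e^{itF}|=\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le w(t)\coloneqq(1+t^2/16)^{-8}.
\]
In particular $F$ has a density $p_F$. We also have $e^{-t^2/2}\le w(t)$, and so $|e^{-t^2/2+u\ell(t)}|\le w(t)$ for $0\le u\le1$.

Let $\phi$ be the density of $\NN$, and let $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$. The function $v=p_F-\phi-\frac43\beta H_3\phi$ has Fourier transform $V=e^{-t^2/2}(e^\ell-1-\ell_0)$, and
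\[
V'=-tV+e^{-t^2/2}\big((e^\ell-1)\ell'+\ell'-\ell_0'\big).
\]
By Taylor's formula and \eqref{ellbounds},
\begin{align*}
|V|&\le w\big(|\ell|^2+|\ell-\ell_0|\big)\le C\beta^{4/3}(t^4+t^6)w,\\
|V'|&\le|tV|+w\big(|\ell\ell'|+|\ell'-\ell_0'|\big)\le C\beta^{4/3}(|t|^3+|t|^7)w.
\end{align*}
The primitive $v_1(x)=\PP(F\le x)-\PP(\NN\le x)+\frac43\beta H_2(x)\phi(x)$ of $v$ is integrable and has Fourier transform $iV(t)/t$. By the Cauchy-Schwarz inequality and Plancherel's theorem, the $L^1$ norm of a function is at most a constant times the Sobolev $H^1$ norm of its Fourier transform. Thus
\[
\|v_1\|_{L^\infty}\le\|v\|_{L^1}\le C\beta^{4/3},\qquad\|v_1\|_{L^1}\le C\beta^{4/3}.
\]
Now $d_{TV}$ is half the $L^1$ distance between densities, while $d_K$ and $d_W$ are the $L^\infty$ and $L^1$ distances between distribution functions. This proves the expansion, with $c_d$ equal to $\frac23\|H_3\phi\|_{L^1}$, $\frac43\|H_2\phi\|_{L^\infty}$ and $\frac43\|H_2\phi\|_{L^1}$, respectively. The bound $d(F,\NN)\le C\beta$ follows.

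\emph{The lower bound.} Here $\beta$ is arbitrary. For $0\le t\le1$ we have $1+4\lambda_j^2t^2\le3$, so \eqref{ell} gives
\[
\tfrac49\beta t^3\le-\operatorname{Im}\ell(t)\le\tfrac43\beta t^3\le1.
\]
Since $|\E e^{itF}|\ge e^{-t^2/2}$, it follows that $-\E\sin(tF)\ge c\beta t^3$ on $[0,1]$. Fix a smooth nonzero function $\chi\ge0$ with compact support in $(0,1)$, and let $h(x)=\int\chi(t)\sin(tx)\,dt$. This is an odd Schwartz function, and
\[
c\beta\le|\E h(F)-\E h(\NN)|\le\min\big\{\|h'\|_{L^1}\,d_K(F,\NN),\ \|h'\|_{L^\infty}\,d_W(F,\NN)\big\}.
\]
As $d_K\le d_{TV}$, the lower bound holds in all three distances. Since $h$ is bounded and continuous, the same display shows that convergence in law to $\NN$ forces $\beta\to0$. The converse follows from the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riemann}]
Let $v(t)=(1+|t|)^{-\gamma}$. Put $w=\min\{v,\Delta^{2\alpha}\}$ in general, and $w=\Delta^{2\alpha}v$ under \eqref{extra}. By \eqref{second} and the assumptions, $|D_h\rho|\le Cw$ for $|h|\le\Delta$. In both cases $w\le v$, and
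\begin{equation}\label{slow}
v(t')\le Cv(t),\quad w(t')\le Cw(t)\qquad\text{whenever }|t'|\ge|t|-1.
\end{equation}

We bound first differences by the argument behind Landau's inequality. Let $|h|\le\Delta$, and label the points $t$ and $t+h$ as $x_0,x_1$ so that $|x_0|\le|x_1|$. The points $x_j=x_0+j(x_1-x_0)$, $j\ge0$, satisfy $|x_j|\ge|x_0|\ge|t|-1$. For every integer $N\ge1$,
\[
N(\rho(x_1)-\rho(x_0))=\rho(x_N)-\rho(x_0)-\sum_{j=1}^{N-1}(N-j)D_h\rho(x_j).
\]
Hence $|\rho(t+h)-\rho(t)|\le C(v(t)/N+Nw(t))$. Choosing $N=\lceil(v(t)/w(t))^{1/2}\rceil$ gives $|\rho(t+h)-\rho(t)|^2\le Cv(t)w(t)$. The identity
\[
D_h(\rho^2)(t)=2\rho(t)D_h\rho(t)+(\rho(t+h)-\rho(t))^2+(\rho(t-h)-\rho(t))^2
\]
then shows that $|D_h(\rho^2)|\le Cvw$. Using \eqref{slow} once more,
\[
\Big|\int_\R\rho^2-\Delta\sum_k\rho(k\Delta)^2\Big|=\Big|\sum_k\int_0^{\Delta/2}D_h(\rho^2)(k\Delta)\,dh\Big|\le C\int_\R vw.
\]
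Under \eqref{extra}, the last integral is $C\Delta^{2\alpha}$. In general, with $B=\Delta^{-2\alpha/\gamma}$, it equals
\[
2\Delta^{2\alpha}\int_1^Bt^{-\gamma}dt+2\int_B^\infty t^{-2\gamma}dt\le Ce_n.\qedhere
\]
\end{proof}

\subsection{Construction of the extremal processes}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
We use a gliding hump construction. Fix a smooth, even, positive definite function $\omega$ supported in $[-\frac12,\frac12]$, with $0\le\omega\le\omega(0)=1$. The normalized convolution of an even nonnegative bump function with itself will do. Note that $1-\omega(t)\le C\min\{1,t^2\}$. For $n\in S$, let
\[
\varrho_n(t)=a_n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\,\omega\Big(\frac{t-k\Delta_n}{h_n}\Big).
\]
Its Fourier transform is the product of a Fej\'er kernel and a nonnegative integrable function, so $\varrho_n$ is a covariance function. Since $h_n\le\Delta_n$, the supports of the summands have disjoint interiors. Consequently $0\le\varrho_n\le a_n$, and
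\begin{gather}
\varrho_n(k\Delta_n)=a_n\Big(1-\frac{|k|}n\Big)\quad(|k|<n),\qquad\int_\R\varrho_n^p\le2na_n^ph_n\quad(p>0),\label{p1}\\
\varrho_n(0)-\varrho_n(t)\le a_n(1-\omega(t/h_n))\le Ch_n^{2\alpha}\min\{1,t^2/h_n^2\}.\label{p2}
\end{gather}

\emph{Choice of the subsequence.} We select $n_1<n_2<\cdots$ in $S$ recursively. Write $\rho_j=\omega+\sum_{i\le j}\varrho_{n_i}$, with $\rho_0=\omega$. We require that
\begin{equation}\label{choice1}
n_ja_{n_j}^qh_{n_j}\le4^{-j},\qquad\Delta_{n_j}\sum_{k\in\ZZ}\rho_{j-1}(k\Delta_{n_j})^2\le2\int_\R\rho_{j-1}^2,
\end{equation}
and, for $j\ge2$, that
\begin{equation}\label{choice2}
h_{n_j}\le\tfrac12h_{n_{j-1}},\qquad a_{n_j}\le\tfrac12a_{n_{j-1}},\qquad a_{n_j}^{3/2}\,T_{n_{j-1}}\le1.
\end{equation}
If $b_n\to\infty$, we also require $b_{n_1}\ge1$ and $b_{n_j}\ge2b_{n_{j-1}}$. Each requirement holds for all sufficiently large $n_j\in S$. Indeed, $a_n$ and $h_n$ tend to zero, and $\rho_{j-1}$ is continuous with compact support, so the Riemann sums in \eqref{choice1} converge. Let $S'=\{n_j:j\ge1\}$ and
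\[
\rho=\omega+\sum_{j\ge1}\varrho_{n_j}.
\]
The series converges uniformly, so $\rho$ is a continuous nonnegative covariance function.

\emph{Membership in $\GG(\alpha,q)$.} By \eqref{p1} and \eqref{choice1}, $\int\varrho_{n_j}^q\le2\cdot4^{-j}$. Thus $\int\rho^q<\infty$, by Minkowski's inequality if $q\ge1$ and by subadditivity of $x\mapsto x^q$ if $q<1$. In particular $\rho\in L^2(\R)$. By \eqref{p2},
\[
\rho(0)-\rho(t)\le C\min\{1,t^2\}+C\sum_{j:\,h_{n_j}\le|t|}h_{n_j}^{2\alpha}+Ct^2\sum_{j:\,h_{n_j}>|t|}h_{n_j}^{2\alpha-2}\le C|t|^{2\alpha}.
\]
Here both sums are dominated by geometric series, because of \eqref{choice2} and $0<\alpha<1$. So the centered stationary Gaussian process $Z$ with covariance $\rho$ satisfies \eqref{holder}. It has a continuous version by Kolmogorov's criterion.

\emph{Proof of \eqref{comb1}.} Let $n=n_j$. Testing $\wt R_n$ on a constant vector and using $\rho\ge\varrho_n$, we find
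\[
\|\wt R_n\|_3\ge\Delta\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\rho(k\Delta)\ge a_n\Delta\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\ge\frac23a_nT.
\]
By \eqref{choice2} we have $\rho\le\rho_{j-1}+2a_n$, and clearly $\rho_{j-1}\le\rho$. So \eqref{HS} and \eqref{choice1} give
\[
\frac{\|\wt R_n\|_2^2}T\le2\Delta\sum_{k\in\ZZ}\rho_{j-1}(k\Delta)^2+16a_n^2T\le4\int_\R\rho^2+16a_n^2T.
\]
Hence $\|\wt R_n\|_3/\|\wt R_n\|_2\ge c\,a_n\sqrt T/(1+a_n\sqrt T)$, and \eqref{comb1} follows from \eqref{ratio}.

\emph{Proof of \eqref{comb2}.} Again let $n=n_j$. We have $\rho\le\rho_j+2a_{n_{j+1}}$. Minkowski's inequality, \eqref{p1}, \eqref{choice2} and the geometric growth of $b_{n_i}$ give
\[
\|\rho\|_{L^{3/2}[-T,T]}\le1+\sum_{i\le j}(2b_{n_i})^{2/3}+2a_{n_{j+1}}(2T)^{2/3}\le Cb_n^{2/3}.
\]
Since $\psi_T(Z)=T^{-1/2}\|\rho\|_{L^{3/2}[-T,T]}^3$, this is \eqref{comb2}.
\end{proof}

\end{document}
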